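\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\Large\bf A sharp terminal-noise criterion for scalar time-delayed BSDEs\\ with bounded feedback and arbitrary delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The terminal state of a stochastic delayed system can serve as its control when a time-delayed backward stochastic differential equation is well posed. This is usually secured by a smallness condition. We determine exactly how much Gaussian noise in the terminal value can replace that condition, for scalar equations with a deterministic Lipschitz generator whose dependence on the past of the state is bounded. Let $N$ be a Wiener integral. The equation with terminal value $N(T)$ has a unique, Lipschitz stable solution for every such generator and every delay if and only if, at each fixed time before $T$, the right difference quotients of $N$ are almost surely unbounded. The threshold lies on the iterated logarithmic scale. Sufficiency extends to strongly increasing Lipschitz functionals of $N$, with a comparison theorem. For uniformly nondegenerate noise, existence and uniqueness also hold with sublinear delayed feedback. Applications to terminal state constraints and to a production-consumption model are given.
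\end{abstract}

\section{Introduction}

By the theorem of Pardoux and Peng \cite{PP}, a backward stochastic differential equation (BSDE in short) with Lipschitz generator is well posed on every horizon. Hence, when a control acts invertibly on the diffusion coefficient, the terminal state can be taken as the control variable. El Karoui, Peng and Quenez \cite{EPQ} and Ji and Zhou \cite{JZ} used this to treat sample-wise terminal constraints. Wen and Shi \cite{WS} carried the method over to delayed systems, where it rests on the time-delayed BSDE
\begin{equation}\label{intro}
-dY(t)=f(t,Y(t),Y(t-\delta),Z(t))\,dt-Z(t)\cdot dW(t),\qquad Y(T)=\xi .
\end{equation}
Their backward formulation needs $\delta$ to be sufficiently small.

This restriction is inherited from the theory of time-delayed BSDEs. Delong and Imkeller \cite{DI} proved well-posedness for a small horizon or Lipschitz constant, and showed that existence, uniqueness and comparison can all fail. Smallness conditions also appear in \cite{dRZ,BE,CH} and, recently, in \cite{AM}. Some special generators can be treated without them. Examples are certain generators depending only on the past of $Z$ (see \cite{DI}) and, as regards existence, generators increasing in $\int_0^tY$ (see Luo and Tangpi \cite{LT}). To our knowledge, these works give no condition on the terminal value that works for a general class of generators and all delays.

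In this paper we find such a condition and show that it is exact. The state is scalar, and $f$ is deterministic and Lipschitz with $f(t,y,w,z)-f(t,y,0,z)$ bounded. Neither smallness nor monotonicity of $f$ is assumed. Let $N=\int_0^\cdot\sigma\cdot dW$, with $\sigma$ deterministic and square integrable. We prove that (\ref{intro}) with $\xi=N(T)$ has a unique, Lipschitz stable solution for all such $f$ and all $\delta$ if and only if
\begin{equation}\label{N}
\text{for every }t\in[0,T),\qquad \limsup_{h\downarrow0}\frac{|N(t+h)-N(t)|}{h}=\infty\quad\text{a.s.}
\end{equation}
Thus $|\sigma(t)|$ may vanish like $|t-t_0|^{1/2}$ at a time $t_0<T$, but not like any higher power. Under (\ref{N}) we also obtain a comparison theorem, and we allow distributed delays and a class of non-Gaussian terminal values.

There are two difficulties. First, regularization by noise is classical for finite-dimensional forward-backward systems with uniformly elliptic diffusion \cite{MPY,De}, but here the forward variable is the past path and no such parabolic theory is available. Degenerate forward-backward systems behave like conservation laws (see Carmona and Delarue \cite{CD}), so shocks have to be excluded. Second, near the threshold the standard deviation of the noise over a time $h$ is much smaller than $h$. The feedback then dominates at every small scale, and only rare large increments can regularize.

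We work with a decoupling field, in the spirit of \cite{MWZZ}. A change of the past can be offset by adding a constant to the terminal value, so the regularity of the field is governed by one scalar modulus. We prove that the jump allowed by this modulus decays across dyadic scales, until the noise dominates and gives a Lipschitz bound. Several ideas have antecedents. Frankel and Pauzner \cite{FP} combined monotonicity with translations of a Brownian path to remove multiplicity of equilibria. Decay of oscillation followed by a bootstrap is De Giorgi's scheme, used for critical drift-diffusion equations in \cite{CV}. A sharp slightly supercritical threshold for Burgers' equation, with nonlocal dissipation instead of our time-dependent noise, was found in \cite{DKSV}.

Section 2 collects the tools. Section 3 states and proves the criterion. Section 4 treats terminal state constraints and sublinear feedback.

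\section{Preliminaries}

Let $W$ be the canonical $d$-dimensional Brownian motion on $[0,T]$. Fix $\delta>0$ and an $\R^m$-valued measure $\alpha$ on $[0,\delta]$ of total variation at most one. We use the following notations:
\begin{itemize}
\item $\mathbb F^s$ is the augmented filtration of the increments of $W$ after time $s$, and $E_t$ is the conditional expectation at time $t$;
\item $\|(Y,Z)\|_{s,t}^2=E\big[\sup_{[s,t]}|Y|^2+\int_s^t|Z|^2dr\big]$, and $\|\cdot\|_q$ is the norm of $L^q(\Omega)$ for $q>1$;
\item a \emph{history} at time $s$ is a bounded Borel function $x:[-\delta,s)\to\R$, with $\|x\|_1=\int_{-\delta}^s|x|\,dr$;
\item $\bar x(t)=\int x(t-r)\,\alpha(dr)$. The Dirac mass at $\delta$ gives $\bar x(t)=x(t-\delta)$.
\end{itemize}
By Fubini's theorem, $\int_s^t|\bar x|\,dr\le\int_{-\delta}^t|x|\,dr$. The generator $f:[0,T]\times\R\times\R^m\times\R^d\to\R$ is Borel and, for some $L\ge1$ and $M\ge0$, satisfies:
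\begin{itemize}
\item[\bf(H2.1)] $|f(t,0,0,0)|\le L$ and $|f(t,y,w,z)-f(t,y',w',z')|\le L(|y-y'|+|w-w'|+|z-z'|)$.
\item[\bf(H2.2)] $|f(t,y,w,z)-f(t,y,0,z)|\le M$.
\end{itemize}
Unless stated otherwise, the positive constants $c,C,c_i,C_i$ depend only on $L$ and $T$.

A \emph{trajectory from $(s,x)$} is an $\mathbb F^s$-progressive pair $(Y,Z)$ with $\|(Y,Z)\|_{s,T}<\infty$, $Y=x$ on $[-\delta,s)$, and
\begin{equation}\label{eq}
Y(t)=Y(s)-\int_s^tf(r,Y(r),\bar Y(r),Z(r))\,dr+\int_s^tZ(r)\cdot dW(r),\qquad s\le t\le T.
\end{equation}
Each constant $Y(s)$ and square integrable $Z$ determine exactly one trajectory. By Gronwall's lemma, the trajectories from $(s,x)$ and $(s,x')$ with the same $Y(s)$ and $Z$ satisfy
\begin{equation}\label{hist}
\sup_{[s,T]}|Y-Y'|\le\kappa\|x-x'\|_1,\qquad \kappa:=Le^{2LT}.
\end{equation}

We use the standard conditioning and pasting on Wiener space (cf.\ \cite{CTT}). For almost every realization of $W$ up to time $t$, the continuation of a trajectory is a trajectory from $(t,Y|_{[-\delta,t)})$. Conversely, a trajectory on $[s,t]$ can be continued by any family of trajectories that starts at its endpoint and is Lipschitz in a square integrable, time-$t$ measurable path parameter.

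\begin{proposition}[\cite{PP,BDHPS}]\label{classical}
A BSDE without delay on $[s,t]$, with square integrable data and a generator that is $L$-Lipschitz in $(y,z)$, has a unique solution. If the terminal value is changed by $\zeta$ and a process $e$ is added to the generator, the solution changes by at most $C\big(\|\zeta\|_2+\|\int_s^t|e|\,dr\|_2\big)$ in the norm $\|\cdot\|_{s,t}$.
\end{proposition}

Compare a trajectory with the deterministic solution for the generator $f(r,y,0,z)$ and the terminal value $EY(t)$. This gives
\begin{equation}\label{energy}
\Big(E\int_s^t|Z|^2dr\Big)^{1/2}\le C\big(\|Y(t)-EY(t)\|_2+M(t-s)\big).
\end{equation}

Let $D=Y'-Y$ be the difference of two trajectories from $(s,x)$. The usual linearization gives
\begin{equation}\label{lin}
dD=-(\mu D+g)\,dr+(Z'-Z)\cdot dW^Q,\qquad |\mu|\le L,\quad |g|\le\min(L|\bar D|,2M).
\end{equation}
Here $W^Q=W-\int\beta\,dr$, with $|\beta|\le L$, is a Brownian motion under the Girsanov measure $Q$. Therefore
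\begin{equation}\label{rep}
D(\tau)=E^Q_\tau\Big[e^{\int_\tau^t\mu}D(t)+\int_\tau^te^{\int_\tau^r\mu}g(r)\,dr\Big],\qquad s\le\tau\le t.
\end{equation}
Each moment of $dQ/dP$ and of its inverse is bounded in terms of $L$ and $T$. In particular, $Q(G)\ge cP(G)^2$ for every event $G$.

Now fix $\sigma\in L^2(0,T;\R^d)$ and put
\[
N_s(t)=\int_s^t\sigma\cdot dW,\qquad N=N_0,\qquad v(s,t)=\int_s^t|\sigma|^2dr .
\]
If $v=v(s,t)>0$ and $a>0$, let $\gamma=\sigma1_{[s,t]}/v$ and let $\theta_a(\omega)=\omega+a\int_0^\cdot\gamma\,dr$. Then
\[
N_s\circ\theta_a=N_s+ak,\qquad k(\tau)=v(s,\tau\wedge t)/v .
\]
By the Cameron--Martin theorem, $\theta_a$ preserves null sets and
\begin{equation}\label{CM}
E[\zeta\circ\theta_a]=E[\mathcal E_a\zeta]\quad(\zeta\ge0),\qquad E[\mathcal E_a^q]=e^{q(q-1)a^2/(2v)} .
\end{equation}

Finally, we express (\ref{N}) as a series test, with the convention $e^{-1/0}=0$.

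\begin{lemma}\label{series}
Fix $t_*<T$. Let $t_j=t_*+2^{-j}(T-t_*)$, $h_j=t_j-t_{j+1}$ and $v_j=v(t_{j+1},t_j)$. Then (\ref{N}) holds at $t_*$ if and only if
\begin{equation}\label{sum}
\sum_j\exp(-Ah_j^2/v_j)=\infty\qquad\text{for every }A>0 .
\end{equation}
If it fails, then $\sup_{t_*<t\le T}|N_{t_*}(t)|/(t-t_*)<\infty$ a.s.
\end{lemma}

\begin{proof}
The supremum of $|N_{t_{j+1}}|$ over $[t_{j+1},t_j]$ exceeds $\sqrt{2A}\,h_j$ with probability at most $2\exp(-Ah_j^2/v_j)$. If the series converges for some $A$, this happens only finitely often, and summing over $j$ gives the last assertion.

A standard normal variable exceeds $y\ge0$ with probability at least $ce^{-y^2}$. So under (\ref{sum}), for each $A$, infinitely many of the independent events $\{N(t_j)-N(t_{j+1})>Ah_j\}$ occur. Since $t_j-t_*=2h_j$, this gives (\ref{N}) at $t_*$.
\end{proof}

\section{Main result}

\subsection{Problem formulation}

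\begin{definition}
A \emph{solution} from $(s,x)$ with terminal value $\xi$ is a trajectory $(Y,Z)$ with $Y(T)=\xi$. The equation is \emph{well posed} if it has a solution and there is a finite constant $S$ such that every trajectory $(Y',Z')$ from $(s,x)$ satisfies
\begin{equation}\label{stab}
\|(Y'-Y,Z'-Z)\|_{s,T}\le S\|Y'(T)-\xi\|_2 .
\end{equation}
In that case the solution is unique.
\end{definition}

Let $\cT_s$ be the set of functionals $F$, on the continuous real paths on $[s,T]$ that vanish at $s$, such that
\[
|F(n)-F(n')|\le L\|n-n'\|_\infty,\qquad F(n+k)\ge F(n)+k(T)\ \text{ for nondecreasing }k.
\]
An example is $F(n)=\psi(n(T))$ with $1\le\psi'\le L$. After enlarging $L$, one may add any nondecreasing Lipschitz functional, such as the running maximum. A lower bound $\varepsilon k(T)$ reduces to this normalization by rescaling $\sigma$.

\begin{theorem}\label{main}
For $\sigma\in L^2(0,T;\R^d)$ the following are equivalent. In {\rm(ii)--(iv)}, the assertion is made for every $\delta$, every $\alpha$, every history $x$, and every $f$ satisfying {\rm(H2.1)--(H2.2)}, with arbitrary $L$ and $M$.
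\begin{itemize}
\item[\rm(i)] Condition (\ref{N}) holds.
\item[\rm(ii)] For each $s<T$, there is exactly one solution from $(s,x)$ with terminal value $N(T)-N(s)$.
\item[\rm(iii)] The equation from $(0,x)$ with terminal value $N(T)$ is well posed.
\item[\rm(iv)] For each $s<T$ and $F\in\cT_s$, the equation from $(s,x)$ with terminal value $\xi=F(N_s)$ is well posed. Moreover, if $Y$ is its solution and $Y'$ is any trajectory from $(s,x)$, then $Y'(T)\ge\xi$ implies $Y'(s)\ge Y(s)$, and $Y'(T)\le\xi$ implies $Y'(s)\le Y(s)$.
\end{itemize}
\end{theorem}

\begin{remark}\rm
By Lemma \ref{series}, (\ref{N}) holds at $t_*$ if $|\sigma|$ is bounded away from zero just after $t_*$. If $|\sigma(t_*+h)|=h^q$ for small $h$, with $q>0$, it holds at $t_*$ exactly when $q\le1/2$. If
\[
|\sigma(t_*+h)|^2=\frac{h}{(\log\log(1/h))^{q}}\qquad\text{for small }h,
\]
then $h_j^2/v_j$ is comparable to $(\log j)^q$, so it holds at $t_*$ exactly when $q<1$.
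\end{remark}

Clearly (iv) implies (ii) and (iii). We prove (i)$\Rightarrow$(iv) in Sections 3.2--3.4, and the converse implications in Section 3.5.

\subsection{Decoupling field and local solvability}

For $F\in\cT_s$, $t\ge s$ and a path $n$, define $F^{t,n}\in\cT_t$ by $F^{t,n}(n')=F\big(n(\cdot\wedge t)+n'(\cdot\vee t)\big)$. Then $F^{t,N_s}(N_t)=F(N_s)$, and
\begin{equation}\label{Fprop}
\|F^{t,n}-F^{t,\tilde n}\|_\infty\le L\sup_{[s,t]}|n-\tilde n|,\qquad F^{t,n+k}\ge F^{t,n}+k(t)\ \text{ for nondecreasing }k.
\end{equation}
A solution \emph{for $(s,x,F)$} means a solution from $(s,x)$ with terminal value $F(N_s)$.

\begin{definition}
The interval $[s,T]$ is \emph{regular} if there are constants $S,\Lambda\ge1$ with the following property. For each $t\in[s,T]$, each history $x$ at $t$ and each $F\in\cT_t$, there are a solution for $(t,x,F)$ and a number $U(t,x,F)$ such that
\begin{itemize}
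\item[\rm(R1)] $\big(Y(t)-U(t,x,F)\big)^\pm\le S\,\|(Y(T)-F(N_t))^\pm\|_2$ for every trajectory from $(t,x)$;
\item[\rm(R2)] $U(t,x,F+r)-U(t,x,F)\le\Lambda r$ for $r\ge0$.
\end{itemize}
\end{definition}

By (R1), $U(t,x,F)$ is the initial value of every solution. The interval $[T,T]$ is regular with $S=\Lambda=1$. On a regular interval put
\[
\Theta_t(r)=\sup_{x,F}\big[U(t,x,F+r)-U(t,x,F)\big],\qquad \operatorname{Lip}(t)=\sup_{r>0}\Theta_t(r)/r .
\]
The function $\Theta_t$ is nondecreasing and subadditive. We write $U(t,Y,\cdot)$ for $U(t,Y|_{[-\delta,t)},\cdot)$.

\begin{lemma}\label{field}
Let $[s,T]$ be regular and $t\in[s,T]$. Then
\begin{gather}
F'+\kappa\|x-x'\|_1\le F\ \Longrightarrow\ U(t,x',F')\le U(t,x,F),\label{order}\\
|U(t,x,F)-U(t,x',F')|\le\Theta_t\big(\|F-F'\|_\infty+\kappa\|x-x'\|_1\big).\label{mod}
\end{gather}
The equation for $(s,x,F)$ is well posed, with constant $CSe^{\kappa\Lambda T}$ in (\ref{stab}). Its solution is Lipschitz in $(x,F)$ for the norms in (\ref{mod}), and satisfies
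\begin{equation}\label{dec}
Y(t)=U(t,Y,F^{t,N_s})\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Take a solution for $(t,x,F)$, and use its initial value and its $Z$ with the history $x'$. By (\ref{hist}), the new trajectory ends above $F(N_t)-\kappa\|x-x'\|_1$. So (R1) gives (\ref{order}), and (\ref{mod}) follows.

Conditioning at time $t$ and applying (R1) gives (\ref{dec}). For any trajectory $Y'$ from $(s,x)$ it also gives $\|Y'(t)-U(t,Y',F^{t,N_s})\|_2\le S\varepsilon$, where $\varepsilon=\|Y'(T)-F(N_s)\|_2$. By (\ref{mod}), $D=Y'-Y$ satisfies
\[
\|D(t)\|_2\le S\varepsilon+\kappa\Lambda\int_s^t\|D(r)\|_2\,dr .
\]
Gronwall's lemma and Proposition \ref{classical} yield (\ref{stab}). The Lipschitz dependence follows from (\ref{stab}) and (\ref{hist}).
\end{proof}

\begin{lemma}\label{local}
Let $[t,T]$ be regular, and let {\rm(R1)--(R2)} hold at time $t$ with constants $S,\Lambda\ge1$. Then $[(t-c_0/\Lambda)^+,T]$ is regular, and {\rm(R1)--(R2)} hold on $[(t-c_0/\Lambda)^+,t]$ with constants $C_0S$ and $C_0\Lambda$.
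\end{lemma}

\begin{proof}
Let $h=t-s\le c_0/\Lambda$, and fix $x$ and $F\in\cT_s$. For paths $y$ extending $x$, put $\Phi(y)=U(t,y,F^{t,N_s})$. Then $|\Phi(y)-\Phi(y')|\le\kappa\Lambda\int_s^t|y-y'|\,dr$.

Given a continuous adapted $y$ with square integrable supremum, solve the BSDE on $[s,t]$ with terminal value $\Phi(y)$ and generator $f(r,\cdot,\bar y(r),\cdot)$. By Proposition \ref{classical}, this map has Lipschitz constant $C(\kappa\Lambda+L)h$, so it is a contraction if $c_0$ is small. Continue its fixed point by the solution for $(t,Y,F^{t,N_s})$, as Lemma \ref{field} permits. We obtain a solution $(Y,Z)$ for $(s,x,F)$, and we set $U(s,x,F)=Y(s)$.

Let $Y'$ be any trajectory from $(s,x)$. Put $D=Y'-Y$ and $\rho=Y'(t)-\Phi(Y')$. We claim that
\begin{equation}\label{harnack}
D(s)^\pm\le C_0\|\rho^\pm\|_2 .
\end{equation}
By (\ref{lin}), $I(\tau)=D(\tau)+\int_s^\tau(\mu D+g)\,dr$ is a $Q$-martingale with integrable supremum. We have $\int_s^t|\mu D+g|\le2L\int_s^t|D|$. Hence $\int_s^t|D|\le2\int_s^t|I|$ if $4Lh\le1$, and so
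\[
|I(t)-\rho|\le\Lambda'\int_s^t|I|\,dr,\qquad\Lambda'=2(\kappa\Lambda+2L).
\]
Therefore $I(t)=\rho+\int_s^tb(r)I(r)\,dr$, where $|b|\le\Lambda'$ and $b$ is measurable but need not be adapted.

Choose $c_0$ so that $\Lambda'h\le1/4$. Consider the equation
\[
\lambda(r)=E^Q_r\Big[b(r)\exp\int_r^t\lambda\Big],
\]
a conditional version of the generalized characteristic equation of oscillation theory \cite{GL}. Its right side maps the progressive processes bounded by $2\Lambda'$ into themselves, and is a contraction in $L^\infty$ with constant $e^{1/2}\Lambda'h<1$. Let $\lambda$ be its solution and $\Gamma(r)=\exp\int_s^r\lambda$. Integration by parts gives
\[
E^Q[\Gamma(t)I(t)]=I(s)+E^Q\int_s^t\lambda\Gamma I\,dr=I(s)+E^Q\Big[\Gamma(t)\int_s^tbI\,dr\Big].
\]
Thus $D(s)=I(s)=E^Q[\Gamma(t)\rho]$ with $0<\Gamma(t)\le e^{1/2}$, which proves (\ref{harnack}).

Conditioning and (R1) at time $t$ give $\|\rho^\pm\|_2\le S\|(Y'(T)-F(N_s))^\pm\|_2$. This proves (R1) at time $s$. If $Y'$ is the solution for $F+r$, then $\rho\le\Lambda r$, which proves (R2).
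\end{proof}

\subsection{Decay of oscillation}

It remains to prevent $\operatorname{Lip}(t)$ from blowing up. By (\ref{rep}) with $t=T$, the solutions for $F$ and $F+r$ differ by at most $e^{LT}(r+2MT)$ at all times. So on every regular interval
\begin{equation}\label{coarse}
\Theta_t(r)\le J^0+\Lambda^0r,\qquad J^0=1+2MTe^{LT},\quad\Lambda^0=e^{LT}.
\end{equation}
In a bound $\Theta_t(r)\le J+\Lambda r$, the number $J$ is the size of a possible shock. The next lemma lowers $J$ at the price of raising $\Lambda$.

\begin{lemma}\label{step}
There are constants $C_1,C_2\ge1$, $c_1\le1/(2C_1)$ and $c_2\le1/2$ with the following property. Let $[s,T]$ be regular and $h=t-s>0$. Suppose that $\Theta_t(r)\le J+\Lambda r$ for all $r\ge0$, where $J>0$, $\Lambda\ge1$ and $\lambda:=\Lambda h\le c_1$. Then
\begin{equation}\label{stepa}
\Theta_\tau(r)\le(1+C_1\lambda)(J+\Lambda r),\qquad s\le\tau\le t,\quad r\ge0 .
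\end{equation}
Moreover, with $R=4C_1$, for all $0\le p\le c_2\exp(-C_2J^2h^2/v(s,t))$ and $r\ge0$,
\begin{equation}\label{stepb}
\Theta_s(r)\le(1+C_1\lambda-p)J+\Big((1+C_1\lambda)\Lambda+\frac p{Rh}\Big)r .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y,Y'$ be the solutions for $(s,x,F)$ and $(s,x,F+r)$. Put $D=Y'-Y$, and let $\Delta<\infty$ be the essential supremum of $\sup_{[s,t]}|D|$. By (\ref{dec}) and (\ref{mod}),
\begin{equation}\label{Dt}
|D(t)|\le J+\Lambda r+\kappa\lambda\Delta .
\end{equation}
Since $h\le\lambda$, formula (\ref{rep}) gives
\[
\Delta\le H:=e^{L\lambda}\big(J+\Lambda r+(\kappa+L)\lambda\Delta\big).
\]
Substituting $\Delta\le H$ on the right shows that $H\le(1+C_1\lambda)(J+\Lambda r)$ for small $\lambda$. The same argument applies from any starting time in $[s,t]$. This proves (\ref{stepa}) and fixes $C_1$.

If $r\ge RJh$ or $p=0$, then (\ref{stepb}) follows from (\ref{stepa}). So let $r\le RJh$ and $v=v(s,t)>0$. Put $a=(R+2\kappa)Jh$ and $\theta=\theta_a$. By (\ref{dec}), each of the four processes
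\[
Y,\qquad Y',\qquad Y\circ\theta,\qquad Y'\circ\theta
\]
satisfies $y(\tau)=U(\tau,y,F_\tau)$ a.s.\ for each $\tau\in[s,t]$, where $F_\tau$ is respectively
\[
F^{\tau,N_s},\qquad F^{\tau,N_s}+r,\qquad F^{\tau,N_s+ak},\qquad F^{\tau,N_s+ak}+r .
\]
These functionals differ by at most $La+r\le2La$. Let $\Delta'$ be the uniform distance on $[s,t]$ between any two of the four continuous paths. By (\ref{mod}) and (\ref{stepa}),
\[
\Delta'\le(1+C_1\lambda)\big(J+2L(R+2\kappa)\lambda J+\kappa\lambda\Delta'\big)\quad\text{a.s.}
\]
Hence $\Delta'\le3J/2$ once $c_1$ is small enough. By (\ref{Fprop}) and the choice of $a$,
\[
F^{t,N_s+ak}\ge F^{t,N_s}+a\ge F^{t,N_s}+r+\kappa\int_s^t|Y\circ\theta-Y'|\,d\tau .
\]
So (\ref{order}) gives $Y(t)\circ\theta\ge Y'(t)$. It follows that
\[
D(t)+D(t)\circ\theta\le Y'(t)\circ\theta-Y(t)\le3J/2\quad\text{a.s.}
\]

Let $G=\{D(t)\le3J/4\}$. We have shown that for almost every $\omega$, either $\omega$ or $\theta(\omega)$ lies in $G$. By (\ref{CM}) and the Cauchy--Schwarz inequality,
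\[
1\le P(G)+P(\theta^{-1}G)\le2e^{a^2/(2v)}P(G)^{1/2}.
\]
Thus $Q(G)\ge ce^{-2a^2/v}$. On $G$, the variable $D(t)^+$ lies at least $J/4$ below the bound in (\ref{Dt}). Using (\ref{rep}) once more,
\[
D(s)\le H-\tfrac14JQ(G)\le(1+C_1\lambda)(J+\Lambda r)-pJ,
\]
if $C_2=2(R+2\kappa)^2$ and $c_2$ is small. This proves (\ref{stepb}).
\end{proof}

The gain $p$ is very small near the threshold, and the extra slope makes $J$ grow again at later steps. The choice $R=4C_1$ ensures that at most half of the gain is lost in this way.

\begin{proposition}\label{decay}
Suppose that (\ref{N}) holds at $t_*<T$ and that $[s,T]$ is regular for all $s>t_*$. For every $\varepsilon>0$ there are $t=t_*+\ell\in(t_*,T]$, $J>0$ and $\Lambda\ge1$ such that
\begin{equation}\label{small}
\Theta_t(r)\le J+\Lambda r\ \ (r\ge0),\qquad\Lambda\ell\le\varepsilon,\qquad(J+\ell)\,\ell\le\varepsilon\sqrt{v(t_*,t)} .
\end{equation}
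\end{proposition}

\begin{proof}
We use $t_j,h_j,v_j$ from Lemma \ref{series}. Let $\lambda_*=\min(c_1,\varepsilon/2)$, and choose $i$ with $\Lambda^0h_i\le\lambda_*$. Put $\bar J=e^2J^0$ and
\[
p_j=\min(c_2,R\lambda_*/2)\,\exp(-C_2\bar J^2h_j^2/v_j).
\]
Starting from $J_i=J^0$ and $\Lambda_i=\Lambda^0$, define
\[
\lambda_j=\Lambda_jh_j,\qquad J_{j+1}=(1+C_1\lambda_j-p_j)J_j,\qquad\Lambda_{j+1}=(1+C_1\lambda_j)\Lambda_j+\frac{p_j}{Rh_j}.
\]
Since $h_{j+1}=h_j/2$ and $C_1\lambda_*\le1/2$, induction gives
\[
\lambda_{j+1}\le\tfrac34\lambda_j+\frac{p_j}{2R}\le\lambda_* .
\]
Write $P_n=\sum_{j=i}^{n-1}p_j$. Summing the last display yields $\sum_{j=i}^{n-1}\lambda_j\le4\lambda_*+2P_n/R$. Therefore
\[
J_n\le J^0\exp\Big(C_1\sum_{j=i}^{n-1}\lambda_j-P_n\Big)\le\bar Je^{-P_n/2}.
\]
In particular $J_n\le\bar J$. So Lemma \ref{step} applies on each $[t_{j+1},t_j]$ with $p=p_j$. Starting from (\ref{coarse}), it gives $\Theta_{t_n}(r)\le J_n+\Lambda_nr$ for all $n\ge i$.

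As $p_n\le1$, comparison with $\int_0^\infty e^{-y/2}dy$ shows that $\sum p_ne^{-P_n/2}<\infty$. Hence
\[
\sum_np_n(J_n+2h_n)<\infty .
\]
On the other hand, $y\ge e^{-1/y^2}$ for $y>0$, so (\ref{sum}) with $A=C_2\bar J^2+1$ gives
\[
\sum_np_n\sqrt{v_n}/h_n=\infty .
\]
Thus $J_n+2h_n\le\varepsilon\sqrt{v_n}/(2h_n)$ for some $n$. Take $t=t_n$, $\ell=2h_n$, $J=J_n$ and $\Lambda=\Lambda_n$.
\end{proof}

\subsection{Lipschitz bound and sufficiency}

\begin{lemma}\label{smooth}
Let $t_*<t\le T$, and let $[s,T]$ be regular for all $s>t_*$. Suppose that $\nu>0$ and $B$ are such that, for all $s\in(t_*,t)$,
\[
v(s,t)\ge\nu(t-s),\qquad E\int_s^t|Z|^2dr\le B^2\ \text{ for the solution for every }(s,x,F).
\]
If $(t-t_*)+B\sqrt{(t-t_*)/\nu}\le c_3$, then
\begin{equation}\label{lip}
\operatorname{Lip}(s)\le C_3\Big(1+\frac B{\sqrt{\nu(t-s)}}\Big),\qquad t_*<s<t .
\end{equation}
\end{lemma}

\begin{proof}
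Let $\widehat\Lambda$ be the upper semicontinuous envelope of $\operatorname{Lip}$ on $(t_*,t]$. It is Borel, and bounded on each $[s,t]$. Define $\eta$ by $e^{\kappa\eta}=1+1/(3L)$.

\emph{Step 1. Inequality (\ref{lip}) holds whenever $\int_s^t\widehat\Lambda\le\eta$.}
Write $v=v(s,t)$. By subadditivity it suffices to bound $\Theta_s(r)$ for $0<r\le\sqrt v/2$. Let $(Y,Z)$ and $(Y',Z')$ be the solutions for $F$ and $F+r$. Put $(\widetilde Y,\widetilde Z)=(Y,Z)\circ\theta_{2r}$ and $D=Y'-\widetilde Y$. By (\ref{dec}), (\ref{mod}) and (\ref{Fprop}), for each $\tau\in[s,t]$,
\[
|D(\tau)|\le\widehat\Lambda(\tau)\Big(3Lr+\kappa\int_s^\tau|D|\Big)\quad\text{a.s.}
\]
Gronwall's lemma shows that $D$ is bounded on $[s,t]$ and that $\kappa\int_s^t|D|\le3Lr(e^{\kappa\eta}-1)=r$. Since $F^{t,N_s+2rk}\ge F^{t,N_s}+2r$, (\ref{order}) gives $D(t)\le0$.

The pair $(\widetilde Y,\widetilde Z)$ satisfies (\ref{eq}) with the additional drift $2r\widetilde Z\cdot\gamma$, and $\widetilde Y(s)=Y(s)$. Let $\zeta=(\int_s^t|Z|^2)^{1/2}$. Then $\int_s^t|\widetilde Z\cdot\gamma|\le v^{-1/2}\,\zeta\circ\theta_{2r}$. By H\"older's inequality, (\ref{CM}) and $4r^2\le v$,
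\[
E^Q[\zeta\circ\theta_{2r}]\le C\|\zeta\circ\theta_{2r}\|_{3/2}\le C\|\mathcal E_{2r}\|_4^{2/3}\|\zeta\|_2\le CB .
\]
So the additional drift is $Q$-integrable. As $D$ is bounded, (\ref{rep}) remains valid with this drift included in $g$. Hence
\[
Y'(s)-Y(s)=D(s)\le e^{LT}E^Q\Big[L\int_s^t|D|+2r\int_s^t|\widetilde Z\cdot\gamma|\Big]\le C_3\Big(1+\frac B{\sqrt v}\Big)r .
\]

\emph{Step 2.} Let $s_1=\inf\{s\in(t_*,t):\int_s^t\widehat\Lambda\le\eta\}$. On $(s_1,t)$ the bound (\ref{lip}) holds. Its right side is continuous, so it also bounds $\widehat\Lambda$ there. Thus $\int_{s_1}^t\widehat\Lambda\le2C_3c_3\le\eta/2$ if $c_3$ is small. Since $\widehat\Lambda$ is locally bounded, this forces $s_1=t_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, {\rm(i)$\Rightarrow$(iv)}]
Let $t_*$ be the infimum of the $s\ge0$ for which $[s,T]$ is regular. By Lemma \ref{local}, $t_*<T$. Take a small $\varepsilon>0$, let $t,\ell,J,\Lambda$ be as in (\ref{small}), and put $v=v(t_*,t)>0$. By (\ref{stepa}), $\Theta_\tau(r)\le2(J+\Lambda r)$ for all $\tau\in(t_*,t]$.

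Consider the solution for $(s,x,F)$ with $s\in(t_*,t)$, along two independent samples $\omega,\omega'$. By (\ref{dec}), (\ref{mod}) and (\ref{Fprop}), if $4\kappa\varepsilon\le1$, then
\[
\sup_{[s,t]}|Y(\omega)-Y(\omega')|\le4\Big(J+\Lambda L\sup_{[s,t]}|N_s(\omega)-N_s(\omega')|\Big).
\]
Doob's inequality gives $\|Y(t)-EY(t)\|_2\le C(J+\Lambda\sqrt v)$. By (\ref{energy}) and (\ref{small}),
\[
\Big(E\int_s^t|Z|^2\Big)^{1/2}\le B:=C(J+\Lambda\sqrt v+M\ell),\qquad\ell+\frac{B\ell}{\sqrt v}\le C(1+M)\varepsilon .
\]

Let $\nu=v/(2\ell)$, and let $t'$ maximize $\tau\mapsto v(t_*,\tau)-\nu(\tau-t_*)$ on $[t_*,t]$. The maximum is at least $v/2$, so $t'>t_*$. Maximality gives $v(s,t')\ge\nu(t'-s)$ for all $s\in[t_*,t']$. Moreover,
\[
(t'-t_*)+B\sqrt{(t'-t_*)/\nu}\le\ell+\sqrt2\,B\ell/\sqrt v\le c_3
\]
when $\varepsilon$ is small enough. Lemma \ref{smooth}, applied on $(t_*,t')$, shows that $\operatorname{Lip}(s)$ stays bounded as $s\downarrow t_*$.

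By Lemma \ref{local}, $[(t_*-h)^+,T]$ is regular for some $h>0$. Hence $t_*=0$ and $[0,T]$ is regular. Lemma \ref{field} gives well-posedness, and (R1) gives the comparison.
\end{proof}

\subsection{Necessity}

\begin{proposition}\label{two}
Suppose that (\ref{N}) fails at $t_*<T$, and let $\delta=(T-t_*)/2$. There is a smooth bounded Lipschitz function $\phi$ with $\phi(0)=0$ such that
\begin{equation}\label{ex}
-dY(t)=\phi(Y(t-\delta))\,dt-Z(t)\cdot dW(t),\qquad Y(T)=N(T)-N(t_*),
\end{equation}
has two solutions $Y^\pm$ from $(t_*,0)$ with $Y^-(t_*)<0<Y^+(t_*)$.
\end{proposition}

\begin{proof}
Shift time so that $t_*=0$ and $T=2\delta$. By Lemma \ref{series} there is $b>0$ with
\[
P\big(|N(t)|\le bt/4\text{ for all }t\le\delta\big)>1/2 .
\]
Put $\ell=b\delta/4$. Let $\phi$ be smooth, odd, nondecreasing, concave on $[0,\infty)$, and equal to $2b$ on $[\ell,\infty)$. For $\zeta\in L^2$ define
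\[
\Psi_\zeta(Y)(t)=E_t\Big[\zeta+\int_0^\delta\phi(Y(r))\,dr\Big],\qquad0\le t\le\delta .
\]
Every fixed point of $\Psi_{N(\delta)}$ extends to a solution of (\ref{ex}), by setting $Y(t)=E_t[N(T)+\int_t^T\phi(Y(r-\delta))\,dr]$. We will find one with $Y(0)\ge\ell$. Its reflection $-Y(-\omega)$ is then a second one.

\emph{Step 1. A smooth approximation.} Write $dN=|\sigma|\,d\widehat W$ with a scalar Brownian motion $\widehat W$. Fix $y_0>0$ and put $\chi(t)=y_0+bt$. Choose a smooth positive function $\varsigma$ so close to $|\sigma|$ in $L^2(0,\delta)$ that $N'=\int\varsigma\,d\widehat W$ satisfies $\|N'(\delta)-N(\delta)\|_2\le y_0$ and
\[
P(G)\ge1/2,\qquad G=\{|N'(t)|\le\chi(t)/4\text{ for all }t\le\delta\}.
\]
Consider
\[
V_t+\tfrac12\varsigma^2V_{yy}+\phi(V)V_y=0,\qquad V(\delta,y)=y .
\]
Apply the classical theory of uniformly parabolic equations \cite[Chapter V]{LSU} to $V-y$. It gives a unique smooth solution for which $V-y$ and all its derivatives are bounded. By uniqueness, $V(t,\cdot)$ is odd. The maximum principle gives $V_y\ge0$, so $V\ge0$ for $y\ge0$. On $y>0$, the function $q=V_{yy}$ satisfies
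\[
q_t+\tfrac12\varsigma^2q_{yy}+\phi(V)q_y+3\phi'(V)V_y\,q=-\phi''(V)V_y^3\ge0,
\]
and it vanishes at $t=\delta$ and at $y=0$. Hence $q\le0$, that is, $V(t,\cdot)$ is concave on $[0,\infty)$.

If $dX=\phi(V(t,X))\,dt+dN'$, then $V(t,X(t))$ is a martingale. When $X(0)=y_0$, this martingale is a fixed point of $\Psi_{y_0+N'(\delta)}$.

\emph{Step 2. We have $V(0,y_0)\ge\ell$.} Note that $V(\delta,\chi(\delta))>\ell$. Let $s$ be the least time such that $V(t,\chi(t))\ge\ell$ for all $t\in[s,\delta]$. Start $X$ from $2\chi(s)$ at time $s$. As long as $X\ge\chi$, its drift is $2b$, and therefore on $G$
\[
X(t)=2\chi(t)+N'(t)-N'(s)\ge\tfrac32\chi(t).
\]
So on $G$ this inequality holds up to time $\delta$. The martingale $V(t,X(t))$, stopped when $X$ reaches zero, is nonnegative. Hence $V(s,2\chi(s))\ge\frac32\chi(\delta)P(G)\ge3b\delta/4$. By concavity, $V(s,\chi(s))\ge3b\delta/8>\ell$. Continuity now forces $s=0$.

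\emph{Step 3. Passage to the limit.} Put $Y^0_\zeta(t)=E_t\zeta+2b\delta$ and $Y^{j+1}_\zeta=\Psi_\zeta(Y^j_\zeta)$. Since $\Psi_\zeta$ is monotone, these processes dominate every fixed point. They decrease, and by dominated convergence their limit is a fixed point. For each $j$, the number $Y^j_\zeta(0)$ is continuous in $\zeta\in L^2$. By Step 2 it is at least $\ell$ for $\zeta=y_0+N'(\delta)$. Let first $y_0\to0$ and then $j\to\infty$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{main}]
Suppose that (\ref{N}) fails at $t_*$. Then (ii) fails by Proposition \ref{two}.

For (iii), use the generator $1_{[t_*+\delta,T]}(t)\,\phi(Y(t-\delta))$ on $[0,T]$. It does not involve the path before $t_*$. Suppose that a solution $Y$ with terminal value $N(T)$ satisfies (\ref{stab}). For $r>0$, the event $G_r=\{|N(t_*)|\le r\}$ has positive probability. Extend the two processes $1_{G_r}Y^\pm+1_{G_r^c}Y$ from $[t_*,T]$ to $[0,t_*]$ as martingales. We obtain two trajectories whose terminal values are within $rP(G_r)^{1/2}$ of $N(T)$ in $L^2$. So (\ref{stab}) gives $Y^+(t_*)-Y^-(t_*)\le2Sr$ for every $r>0$, a contradiction.
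\end{proof}

\section{Applications of the main result}

\subsection{Terminal state constraints with arbitrary delay}

Consider the controlled system of \cite{WS} with scalar state,
\begin{equation}\label{sys}
dX(t)=b(t,X(t),X(t-\delta),u(t))\,dt+\Sigma(t,X(t),X(t-\delta),u(t))\cdot dW(t),
\end{equation}
with $X(0)=a$ and a given history $x$ on $[-\delta,0)$. Controls are progressive, square integrable and $\R^d$-valued.
\begin{itemize}
\item[\bf(H4.1)] The deterministic Borel coefficients $b,\Sigma$ are bounded at the origin and Lipschitz in $(y,w,u)$, uniformly in $t$. Their oscillation in the delayed variable $w$ is uniformly bounded. For some $\vartheta>0$, $|\Sigma(t,y,w,u)-\Sigma(t,y,w,u')|\ge\vartheta|u-u'|$.
\end{itemize}

\begin{corollary}
Assume {\rm(H4.1)} and (\ref{N}). Let $\xi=F(N)$ with $F\in\cT_0$, and let $\delta>0$ be arbitrary. For each $r\in\R$ there is exactly one pair $(a,u(\cdot))$ with $X(T)=\xi+r$. Its initial value $\pi(r)$ defines a nondecreasing Lipschitz map of $\R$ onto $\R$. For a closed interval $K$, the constraint $X(T)-\xi\in K$ a.s.\ can be met from $a$ if and only if $a\in\pi(K)$.
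\end{corollary}

\begin{proof}
As in \cite{WS}, the map $u\mapsto\Sigma(t,y,w,u)$ is a bijection. Indeed, it is injective with closed range, and its range is open by invariance of domain. The generator $f=-b(t,y,w,\Sigma^{-1}(t,y,w,z))$ satisfies (H2.1)--(H2.2), and the solutions of (\ref{sys}) are exactly its trajectories.

Theorem \ref{main} gives the unique pair, and $\pi(r)=U(0,x,F+r)$ is nondecreasing and Lipschitz by (R1)--(R2). By (\ref{rep}), $\pi(r)-\pi(r')\ge e^{-LT}(r-r')-2MTe^{LT}$ for $r>r'$, so $\pi$ is onto. Every $a\in\pi(K)$ is clearly feasible. The converse follows from the comparison in Theorem \ref{main}(iv), applied at the finite endpoints of $K$.
\end{proof}

\subsection{Sublinear feedback and a production-consumption model}

For uniformly nondegenerate noise, (H2.2) can be weakened.
\begin{itemize}
\item[\bf(H4.2)] $|f(t,y,w,z)-f(t,y,0,z)|\le\varpi(|w|)$, where $\varpi$ is nondecreasing and $\varpi(\rho)/\rho\to0$ as $\rho\to\infty$.
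\end{itemize}

\begin{theorem}\label{sub}
Assume {\rm(H2.1)}, {\rm(H4.2)} and $|\sigma|\ge\sigma_0>0$. For every $\delta$, $\alpha$, history $x$ and $F\in\cT_0$, there is exactly one solution from $(0,x)$ with terminal value $\xi=F(N)$. Every sequence of trajectories from $(0,x)$ whose terminal values tend to $\xi$ in $L^2$ converges to it in $\|\cdot\|_{0,T}$.
\end{theorem}

\begin{proof}
Let $f_\rho$ be obtained from $f$ by projecting $w$ onto the ball of radius $\rho$. It satisfies (H2.1), and (H2.2) with $M=\varpi(\rho)$. In this proof constants may depend on all the data, but not on $\rho$.

\emph{Step 1. The stability constant for $f_\rho$.} By Section 3.4, $[0,T]$ is regular for $f_\rho$. By (\ref{energy}) with $t=T$, Lemma \ref{smooth} applies with $B=C(1+M)$ and $\nu=\sigma_0^2$ on intervals of length at most $\ell=c(1+M)^{-2}$. It gives $\operatorname{Lip}(s)\le C(1+M)^2$ for $0<s\le T-\ell/2$. Lemma \ref{local} extends this bound to the remaining $s$.

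Applying Lemma \ref{local} at most $C(1+M)^2$ times now bounds the constant in (R1). By Lemma \ref{field}, the solution $(Y_\rho,Z_\rho)$ for $f_\rho$ satisfies (\ref{stab}) with a constant
\[
1\le S_\rho\le\exp\big(C(1+\varpi(\rho))^2\big)=\exp(o(\rho^2)).
\]

\emph{Step 2. Tails.} Let $Y$ be a trajectory of $f$ or of $f_\rho$, and put $Y^*=\sup_{[0,T]}|Y|$. Linearize as in (\ref{rep}), but around zero. For each $\varepsilon>0$, (H4.2) gives
\[
|Y(t)|\le e^{LT}E_t^Q\big[|Y(T)|+\varepsilon Y^*+C_\varepsilon\big].
\]
By Proposition \ref{classical}, $\|\sup_tE^Q_t\zeta\|_2\le C\|\zeta\|_2$ for $\zeta\ge0$. Hence
\[
\|(Y^*-\rho)^+\|_2\le C\varepsilon\|(Y^*-\rho)^+\|_2+C\big\|(|Y(T)|+C_\varepsilon+\varepsilon\rho-e^{-LT}\rho)^+\big\|_2 .
\]
Fix a small $\varepsilon$ and absorb the first term on the right. Since $|\xi|\le|F(0)|+L\sup|N|$ has Gaussian tails, for large $\rho$ we get
\begin{equation}\label{tail}
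\|(Y^*-\rho)^+\|_2\le C\big(\|Y(T)-\xi\|_2+e^{-c\rho^2}\big).
\end{equation}

\emph{Step 3.} Let $\rho\ge\sup|x|$. Along $Y$, the generators $f$ and $f_\rho$ differ by at most $L(Y^*-\rho)^+$. So exchanging them, with $Y(0)$ and $Z$ kept fixed, moves the path by at most $C(Y^*-\rho)^+$.

By (\ref{tail}), the $f$-trajectories with data $(Y_\rho(0),Z_\rho)$ therefore have terminal values tending to $\xi$. Also, every $f$-trajectory satisfies
\[
\|(Y-Y_\rho,Z-Z_\rho)\|_{0,T}\le CS_\rho\big(\|Y(T)-\xi\|_2+e^{-c\rho^2}\big).
\]
Since $S_\rho e^{-c\rho^2}\to0$, every sequence of $f$-trajectories with terminal values tending to $\xi$ is Cauchy. Its limit is a solution. Interlacing two such sequences shows that the limit is always the same.
\end{proof}

\begin{remark}\rm
Sublinear growth cannot be replaced by linear growth. Delong and Imkeller \cite[Section 3, Example 2]{DI} showed that there is no solution for the generator $\int_0^tY(r)\,dr$ with $T=\pi/2$ and $\xi=W(T)$.
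\end{remark}

As an example, let $d=1$ and take the production-consumption model of \cite{CW,WS} in the form
\[
dX(t)=\big[\Pi(X(t-\delta))-u(t)\big]dt+\big[\psi(X(t-\delta))+\vartheta u(t)\big]dW(t),\qquad\vartheta\ne0 .
\]
Here $u$ is the net consumption rate, on which no sign constraint is imposed. Let $\Pi$ and $\psi$ be Lipschitz and sublinear. This includes production with decreasing returns, such as $\Pi(w)=A(1+w^+)^q$ with $0<q<1$. The generator $f=-\Pi(w)+(z-\psi(w))/\vartheta$ satisfies (H4.2). By Theorem \ref{sub}, for every production lag and every horizon, each terminal capital $F(W)$ with $F\in\cT_0$ is reached from exactly one initial capital by exactly one plan $u(\cdot)$.

\section{Conclusions}

For scalar systems with deterministic Lipschitz coefficients and bounded delayed feedback, condition (\ref{N}) is exactly what a Gaussian terminal value needs in order to remove all smallness assumptions. When it fails at a time $t_*>0$, we have proved nonuniqueness from time $t_*$ and loss of Lipschitz stability from time $0$. We do not claim nonuniqueness from time $0$ in that case. The proof of sufficiency uses the order of the real line. It does not cover vector-valued states, random generators or delays in $Z$.

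\end{document}
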